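# SAMPLING CONVEX BODIES: THE EXACT OPTIMAL DISTORTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\rho>1$. We determine the limit $D(\rho)$, as $n\to\infty$, of the smallest distortion with which the inertia ellipsoid of an unknown centered convex body in $\mathbf R^n$ can be recovered from $\rho n$ independent uniform points. It is given by an explicit differential equation. For every $\rho$ it is strictly smaller than the Bai–Yin value $(\sqrt\rho+1)/(\sqrt\rho-1)$ achieved by the empirical inertia matrix. No procedure beats $D(\rho)$, even on ellipsoids, and a reweighted Cholesky factorization attains it on all centered convex bodies.

## 1. Introduction and the main results

**Notation and conventions.** A number $\rho>1$ is fixed, $N=\lceil\rho n\rceil$, and $n$ is large. Constants $c,C$ may depend on $\rho$ and on other fixed parameters, but never on $n$ or on the law of the sample. Inequalities between symmetric matrices are understood in the sense of quadratic forms. A function $h$ on $[0,1]$ is identified with the diagonal matrix with entries $h(j/n)$, $1\le j\le n$.

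The *inertia matrix* of a centered random vector $X$ is $\Sigma=\mathbf E\,X\otimes X$, which we assume invertible. We call $X$ *isotropic* if $\Sigma=\mathrm{Id}$. These words are applied to a convex body through its uniform measure. For positive definite matrices $A,B$, the *distortion* is
$$d(A,B)=\inf\{d\ge1:\ tB\le A\le d^2tB\ \text{ for some }t>0\}.$$
This is the least ratio of two homothetic copies of one associated ellipsoid between which the other one fits.

Let $X_1,\dots,X_N$ be independent copies of $X$. The problem of recovering $\Sigma$ from these points, for $X$ uniform on a convex body, was raised by Kannan, Lovász and Simonovits [14]. The usual choice is the empirical inertia matrix $A^N=\frac1N\sum X_i\otimes X_i$. For unconditional bodies, Aubrun [3] showed that $Cn/\varepsilon^2$ points give distortion $1+\varepsilon$, and that $\rho n$ points give a distortion bounded in terms of $\rho$. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1, 2] removed the unconditionality. Aubrun also asked whether the Bai–Yin theorem [5] holds for convex bodies. The answer is positive [8], and it has the following consequence.

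**Theorem** (Chafaï–Tikhomirov). *For any sequence of centered log-concave random vectors in $\mathbf R^n$,*
$$d(A^N,\Sigma)\longrightarrow D_0(\rho):=\frac{\sqrt\rho+1}{\sqrt\rho-1}\qquad\text{in probability.}$$

This settles the question for the matrix $A^N$. It does not say how much can be extracted from the sample, and that is what we determine here. Let $g$ solve
$$g'(s)=-\sqrt{1+2(1+\tanh^2s)\,g(s)^2},\qquad g(0)=g_0:=\frac1{\sqrt{\rho-1}}.\tag{1}$$
Let $s_*$ be the zero of $g$, and put
$$D(\rho)=e^{2s_*}.$$
For comparison, the same recipe applied to $g'=-\sqrt{1+g^2}$ produces $D_0(\rho)$.

An *estimator* is any measurable map from $(\mathbf R^n)^N$ to the positive definite $n\times n$ matrices. Our first result is a lower bound for all estimators.

**Theorem 1.** *Let $\rho>1$ and $\varepsilon>0$. There is $c>0$ such that, for $n\ge n_0(\rho,\varepsilon)$ and every estimator $\widehat\Sigma$, there is a centered ellipsoid in $\mathbf R^n$ for which $N$ independent uniform points satisfy*
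$$\mathbf P\big(d(\widehat\Sigma,\Sigma)\le D(\rho)-\varepsilon\big)\le\exp(-cn^2).$$

A single estimator attains this bound on all centered convex bodies.

**Theorem 2.** *For every $\rho>1$ there is a positive continuous function $h$ on $[0,1]$ with the following property. Write $A^N=U^\top U$ with $U$ upper triangular, and put $\widehat\Sigma=U^\top hU$. If $\varepsilon>0$, $n\ge n_0(\rho,\varepsilon)$ and $X$ is centered and log-concave in $\mathbf R^n$, then*
$$\mathbf P\big(d(\widehat\Sigma,\Sigma)\le D(\rho)+\varepsilon\big)\ge1-\exp(-n^{1/3}).$$

The size of the optimal constant can be read from (1).

**Corollary.** *For every $\rho>1$,*
$$\operatorname{arsinh}(2g_0)\le\log D(\rho)\le\sqrt2\operatorname{arsinh}(\sqrt2g_0)<2\operatorname{arsinh}g_0=\log D_0(\rho).$$
*As $\rho\to1$,*
$$D(\rho)\sim\frac{2(1+\sqrt2)^{\sqrt2}}{\sqrt{\rho-1}},\qquad\text{whereas}\qquad D_0(\rho)\sim\frac4{\rho-1}.$$

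Thus the empirical inertia matrix is suboptimal for every $\rho$. For instance, $D(2)<5.06$ while $D_0(2)>5.82$. On the other hand, $\log D(\rho)\sim2/\sqrt\rho$ as $\rho\to\infty$. So if $n\to\infty$ first and $\varepsilon\to0$ afterwards, every method needs $(4-o(1))n/\varepsilon^2$ points to reach distortion $1+\varepsilon$.

Estimators of the form $U^\top hU$ go back to James and Stein [13]. They found the best weights for Gaussian samples under the entropy loss, where the risk is an explicit sum over coordinates. The distortion depends instead on the two edges of the spectrum. Donoho and Ghorbani [9] optimized it among orthogonally equivariant estimators, for Gaussian samples and $\Sigma$ a fixed-rank perturbation of the identity. To our knowledge, the optimal constant for unrestricted $\Sigma$ has not been found before, even in the Gaussian case.

**Question.** Suppose that the body is known to be a linear image of the cube. For which $\rho$ can one then do better than $D(\rho)$?

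## 2. The triangular approach: auxiliary results and the plan of the proof

Let $\Gamma$ be an $N\times n$ matrix with independent isotropic log-concave rows. Write
$$W=\tfrac1n\Gamma^\top\Gamma=R^\top R,$$
where $R$ belongs to the group $\mathcal U$ of upper triangular matrices with positive diagonal. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

By the *Gaussian case* we mean that the rows are standard Gaussian. Bartlett's decomposition (see [18]) then gives $\Gamma=\sqrt n\,OR$, where $O$ has orthonormal columns and is independent of $R$. The entries of $R$ are independent, with
$$R_{jk}\sim N(0,1/n)\quad(j<k),\qquad nR_{jj}^2\sim\chi^2_{N-j+1}.$$
Put $\delta(x)=\sqrt{\rho-x}$, and let $R^\circ$ be $R$ with its diagonal replaced by $\delta$. In the Gaussian case $\|R-R^\circ\|=o(1)$, both w.o.p. and in $L^2$. The limits of such triangular matrices were studied by Dykema and Haagerup [10].

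Let $\mathcal C_+$ (respectively $\mathcal C_-$) be the set of positive Lipschitz functions $u$ on $[0,1]$ with $u(0)=1$ and $\operatorname{ess\,inf}u'>0$ (respectively $\operatorname{ess\,sup}u'<0$). The edges of the spectrum are governed by the nonlinear operator
$$\begin{aligned}\mathcal Tu(x)&=\frac{u(x)^2}{u'(x)}+2\int_x^1u+(\rho-1)u(1)\\&=\frac{u(x)^2}{u'(x)}+\delta(x)^2u(x)+\int_x^1(u+\delta^2u').\end{aligned}\tag{2}$$
The two expressions agree by integration by parts. For $u=1\pm x/\sqrt\rho$ one finds the Bai–Yin edges $\mathcal Tu=(\sqrt\rho\pm1)^2$. The number $D=D(\rho)$ arises from the best choice of two such functions.

**Proposition 1.** (a) *There are $C^1$ functions $u_\pm\in\mathcal C_\pm$ such that $\mathcal Tu_+=D^2\,\mathcal Tu_-$.*

(b) *If $u\in\mathcal C_+$, $v\in\mathcal C_-$, $\kappa>0$ and $\mathcal Tu\le\kappa\,\mathcal Tv$ almost everywhere, then $\kappa\ge D^2$.*

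The next two propositions solve the Gaussian problem.

**Proposition 2.** *Let $h=1/\mathcal Tu_+$ and $\varepsilon>0$. In the Gaussian case, the spectrum of $R^\top hR$ is contained in $[D^{-2}-\varepsilon,1+\varepsilon]$ w.o.p.*

**Proposition 3.** *Let $1\le\kappa<D^2$. In the Gaussian case there is $c>0$ such that, for large $n$ and every deterministic positive definite matrix $M$,*
$$\mathbf P\big(d(R^\top MR,\mathrm{Id})^2\le\kappa\big)\le\exp(-cn^2).$$

For a general convex body the entries of $R$ are no longer independent. The last proposition deals with this.

**Proposition 4.** *Let $h$ be a positive left-continuous step function and $I$ a compact interval. Suppose that in the Gaussian case the spectrum of $R^\top hR$ lies in $I$ w.o.p. Let $\varepsilon>0$. Then, for large $n$ and arbitrary independent isotropic log-concave rows, it lies in $I+[-\varepsilon,\varepsilon]$ with probability at least $1-\exp(-n^{1/3})$.*

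Section 3 deduces the main results from these propositions, which are proved in Sections 4 to 7.

## 3. Proof of the main results

*Proof of Theorem 1.* We may assume $D-\varepsilon\ge1$. We first treat Gaussian samples, by the invariance argument of Hunt and Stein (see [15]).

For $T\in\mathcal U$, the rows of $\Gamma T$ have inertia matrix $T^\top T$. Observing them amounts to observing $(O,RT)$. Any estimator can therefore be written as $\widehat\Sigma=(RT)^\top M(O,RT)\,RT$ with $M$ positive definite, and then
$$d(\widehat\Sigma,T^\top T)=d\big(R^\top M(O,RT)R,\mathrm{Id}\big).$$

The group $\mathcal U$ is solvable, hence amenable. By Reiter's condition (see [20]), there are probability measures $\mu_k$ on $\mathcal U$ whose total variation distance to any fixed left translate tends to $0$. Draw $T$ from $\mu_k$, independently of $\Gamma$. As $k\to\infty$, the distance between the laws of $(O,R,RT)$ and $(O,R,T)$ tends to $0$. Since $(O,T)$ is independent of $R$, Proposition 3 gives
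$$\inf_T\mathbf P\big(d(\widehat\Sigma,T^\top T)\le D-\varepsilon\big)\le\sup_M\mathbf P\big(d(R^\top MR,\mathrm{Id})\le D-\varepsilon\big)\le e^{-cn^2}.$$
Choose $T$ for which the probability on the left is at most $2e^{-cn^2}$.

By Stirling's formula, the uniform density on $\sqrt nB_2^n$ is at most $C\sqrt n$ times the standard Gaussian density. Replacing the Gaussian law by the uniform law on the ellipsoid $T^\top(\sqrt nB_2^n)$ thus multiplies probabilities by at most $(C\sqrt n)^N=e^{o(n^2)}$. The inertia matrix of this ellipsoid is proportional to $T^\top T$, and the theorem follows. □

*Proof of Theorem 2.* Take $h=1/\mathcal Tu_+$. Write $\Sigma=T^\top T$ with $T\in\mathcal U$. The sample matrix is $\Gamma T$, where $\Gamma$ has isotropic log-concave rows. So $\widehat\Sigma$ is proportional to $T^\top R^\top hRT$, and
$$d(\widehat\Sigma,\Sigma)=d(R^\top hR,\mathrm{Id}).$$
Choose a left-continuous step function $h_1$ with $h\le h_1\le(1+\varepsilon')h$. The same inequalities hold between $R^\top hR$ and $R^\top h_1R$. Proposition 2 therefore locates the spectrum of $R^\top h_1R$ in the Gaussian case, and Proposition 4 transfers this to $\Gamma$. It remains to take $\varepsilon'$ small. □

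*Proof of the Corollary.* Put $k(s)=\sqrt{2+2\tanh^2s}$, which increases from $\sqrt2$ to $2$. The first two inequalities follow by integrating
$$\sqrt{1+2g^2}\le-g'\le\sqrt{1+4g^2}.$$
The third follows from the strict concavity of $\operatorname{arsinh}$ on $[0,\infty)$.

The function $\phi=\operatorname{arsinh}(kg)$ satisfies $\phi'=-k+(k'/k)\tanh\phi$. As $\rho\to1$, we have $s_*\to\infty$, and $\phi(s)\to\infty$ for each fixed $s$. Integration over $[0,s_*]$ and dominated convergence give
$$\int_0^{s_*}k=\phi(0)+\log\sqrt2+o(1)=\log(4g_0)+o(1).$$
A primitive of $k$ is $2\operatorname{arsinh}(\sqrt2\sinh s)-\sqrt2\operatorname{arsinh}(\tanh s)$. The left side is therefore $2s_*+\log2-\sqrt2\log(1+\sqrt2)+o(1)$, which gives the asymptotic formula. □

## 4. Proof of Proposition 1: the extremal problem

*Step 1: a planar system.* Dots denote derivatives in a variable $\tau\le0$. Consider
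$$\dot p=p(\omega+p+p^2),\qquad\dot q=q(\omega+q+q^2),\qquad\omega=(1+p)(1+q)(1+p+q),\tag{3}$$
with $p(0)=-q(0)=(\rho+1)^{-1/2}$. Put $m=p+q$ and $w=2(1+p)(1+q)-1$. Then
$$w(0)=\frac{\rho-1}{\rho+1},\qquad2\omega=(1+w)(1+m),\qquad(1+m)^2=w+p^2+q^2.\tag{4}$$
The system can also be written as
$$\frac{\dot p}{1+p}=p(1+2m)+pqm,\qquad\frac{\dot q}{1+q}=q(1+2m)+pqm.\tag{5}$$
Adding these equations gives $\dot w=mw(1+w)$. Hence $p$, $-q$, $1+q$ and $w$ remain positive. By (4), so does $1+m$.

Define $s=\frac12\log(-q/p)$ and $\gamma=(p-q)/(2\sqrt w)$. From (3),
$$\dot s=-\tfrac12(p-q)(1+m),\qquad\frac{\dot\gamma}\gamma=\omega+m+m^2-pq-\tfrac12m(1+w)=(1+m)^2.\tag{6}$$
Since $\tanh s=-m/(p-q)$, (4) and (6) give
$$\frac{d\gamma}{ds}=-\frac{1+m}{\sqrt w}=-\sqrt{1+2(1+\tanh^2s)\gamma^2}.$$
At $\tau=0$ we have $s=0$ and $\gamma=g_0$. Thus $\gamma=g(s)$, with $g$ as in (1).

For $\tau\le0$ we have $s\ge0$, so $0<p\le-q<1$ and the solution exists on all of $(-\infty,0]$. Also $m\le0$, whence $w(0)\le w\le1$. By (4) and (6), $\dot\gamma/\gamma\ge w(0)$. So $\gamma$, $p$ and $q$ tend to $0$ exponentially fast as $\tau\to-\infty$. In particular $s\to s_*$, that is,
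$$-q/p\longrightarrow D.\tag{7}$$

*Step 2: a change of variable.* Set
$$x=\exp\Big(\int_0^\tau w\Big)\in(0,1],\qquad\theta=\dot x=xw,\qquad P=e^\tau.$$
We now regard all quantities as functions of $x$, and primes denote derivatives in $x$. For $r\in\{p,q\}$, put
$$\pi=P'=P/\theta,\qquad\alpha_r=\theta/r.$$
The functions $1-w$ and $1-(1+m)^2$ are integrable at $\tau=-\infty$. Hence $e^{-\tau}x$ and $e^{-\tau}\gamma$ have finite non-zero limits, and by (7) so do $e^{-\tau}p$ and $e^{-\tau}q$. It follows that $\pi,\alpha_p,\alpha_q$ extend to continuous functions on $[0,1]$ without zeros.

We have $\dot\theta/\theta=w+m(1+w)=2\omega-1$. The logarithmic $\tau$-derivative of $\pi\alpha_r^2=P\theta/r^2$ is therefore $-2r-2r^2$. In terms of $x$,
$$(\pi\alpha_r^2)'=-2\pi\alpha_r-2P,\qquad(\pi\alpha_r^2)(1)=\rho-1,\qquad P(0)=0,\quad P(1)=1.\tag{8}$$

*Step 3: proof of* (b). Let $u\in\mathcal C_+\cup\mathcal C_-$. Insert the identity
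$$\frac{u^2}{u'}=2\alpha_ru-\alpha_r^2u'+\frac{(u-\alpha_ru')^2}{u'}$$
into (2), and integrate by parts using (8). This yields
$$\int_0^1\pi\,\mathcal Tu=\pi(0)\alpha_r(0)^2+\int_0^1\pi\,\frac{(u-\alpha_ru')^2}{u'}.$$
The last integral has the sign of $u'$. Under the hypothesis of (b), we apply this to $u$ with $r=p$ and to $v$ with $r=q$. We get $\alpha_p(0)^2\le\kappa\,\alpha_q(0)^2$, which by (7) means $\kappa\ge D^2$.

*Step 4: proof of* (a). Let $u_r$ be a positive solution of $u_r'=u_r/\alpha_r$, or equivalently of $\dot u_r=ru_r$. These functions are $C^1$ on $[0,1]$, with $u_p'>0>u_q'$. By (5) and (6),
$$\frac d{d\tau}\log\frac{q^2(1+p)}{p^2(1+q)}=(p-q)\big(-2(1+m)+1+2m\big)=q-p.$$
We may therefore normalize so that $u_p(0)=1$ and
$$\frac{1+p}{p^2}\,u_p=\frac{1+q}{q^2}\,u_q.\tag{9}$$
By (7), $u_q(0)=D^2$.

Put $J=\alpha_pu_p-\alpha_qu_q$. Multiplied by $P\theta$, (9) reads
$$PJ=\pi\alpha_q^2u_q-\pi\alpha_p^2u_p.$$
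By (8), $(\pi\alpha_r^2u_r)'=-\pi\alpha_ru_r-2Pu_r$. Differentiating the last display, and evaluating it at $1$, we obtain
$$J'=2(u_p-u_q),\qquad J(1)=(\rho-1)(u_q-u_p)(1).$$
Since $u_r^2/u_r'=\alpha_ru_r$, these relations say that $\mathcal Tu_p=\mathcal Tu_q$. As $\mathcal T$ is homogeneous of degree one, we can take $u_+=u_p$ and $u_-=u_q/D^2$. □

## 5. Proof of Proposition 2: the free model

We use a result of Bandeira, Boedihardjo and van Handel [6]. Let $Z=A_0+\sum g_iA_i$, where the $A_i$ are self-adjoint $d\times d$ matrices and the $g_i$ are independent standard Gaussians. Let $Z_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$, with free standard semicircular elements $s_i$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ is within
$$C\big(\sqrt{\sigma v}\,(\log d)^{3/4}+vt\big)\tag{10}$$
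of the spectrum of $Z_{\rm free}$.

We bound the free model by completing squares on the Fock space, in the spirit of Lehner's formula [17]; see also [19]. Let $\ell_{jk}$, $j<k$, be creation operators, which are isometries with orthogonal ranges. Put
$$J_1=\frac1{\sqrt n}\sum_{j<k}e_je_k^\top\otimes\ell_{jk},\qquad J_2=\frac1{\sqrt n}\sum_{j<k}e_ke_j^\top\otimes\ell_{jk}.$$
The free model of $R^\circ$ is $\mathsf R=\delta+J_1+J_2^*$. For continuous $f$ we have, in operator norm,
$$J_1^*fJ_1=\int_0^xf+o(1),\qquad J_2^*fJ_2=\int_x^1f+o(1),\qquad J_1^*fJ_2=0.\tag{11}$$

Let $u$ be $u_+$ or $u_-$, and put $\mu=u'/u^2$, so that $\int_0^x\mu=1-1/u$. Given vectors $\xi,\zeta$, set
$$\xi_1=\xi-\mu(J_1\zeta+\delta uJ_2\xi),\qquad\xi_2=\zeta-u(\delta+J_2)\xi.$$
Expand the left side below using (11). The two terms $\pm2\operatorname{Re}\langle\xi,\delta uJ_2\xi\rangle$ cancel, and the second form of (2) gives
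$$\langle\mu^{-1}\xi_1,\xi_1\rangle+\langle u^{-1}\xi_2,\xi_2\rangle=\langle(\mathcal Tu-\mathsf R\mathsf R^*)\xi,\xi\rangle+|\zeta-\mathsf R^*\xi|^2+o(1)(|\xi|^2+|\zeta|^2).$$
For $u=u_+$ the left side is non-negative, and we take $\zeta=\mathsf R^*\xi$. For $u=u_-$ we choose $\zeta$ so that $\xi_2=0$, which makes the left side non-positive. Hence
$$\mathcal Tu_--o(1)\le\mathsf R\mathsf R^*\le\mathcal Tu_++o(1).$$

By Proposition 1(a), the spectrum of $h^{1/2}\mathsf R\mathsf R^*h^{1/2}$ lies within $o(1)$ of $[D^{-2},1]$. The same holds for $\mathsf R^*h\mathsf R$, because the algebra generated by the semicircular elements has a faithful trace.

Apply (10) to the self-adjoint dilation of $h^{1/2}R^\circ$, for which $\sigma\le C$ and $v\le Cn^{-1/2}$, with $t=n^{1/4}$. Since $\|R-R^\circ\|=o(1)$ w.o.p., the proposition follows. □

## 6. Proof of Proposition 3: the lower bound

Suppose that the statement fails. Along a subsequence there are then matrices $M_n$ for which the events
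$$\Omega_n=\{d(R^\top M_nR,\mathrm{Id})^2\le\kappa\}$$
have probability $e^{-o(n^2)}$. We pass to further subsequences freely, and show that $\kappa\ge D^2$.

*Step 1: from a rare event to the mean spectrum.* Let $\|M\|\le C$ and let $f$ be Lipschitz. The average of $f$ over the singular values of $M^{1/2}R$ is a $Cn^{-1/2}$-Lipschitz function of $R$ for the Hilbert–Schmidt norm. In turn, $R$ is an $n^{-1/2}$-Lipschitz image of a standard Gaussian vector. As in [11], a fixed deviation of this average from its mean has probability at most $2e^{-cn^2}$. A diagonal argument gives the following principle.

> (∗) If the matrices $M_n'$ are positive and uniformly bounded, and the mean spectral measure of $R^\top M_n'R$ converges, then there are outcomes in $\Omega_n$ along which the empirical spectral measure has the same limit.

Apply (∗) with $M_n'=\mathrm{Id}$, where the limit is the Marchenko–Pastur law. We get outcomes $R_0\in\Omega_n$ with all but $o(n)$ singular values in $[c,C]$. After rescaling $M_n$,
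$$(R_0R_0^\top)^{-1}\le M_n\le\kappa(R_0R_0^\top)^{-1}.$$
Thus $M_n$ differs by a matrix of rank $o(n)$ from a matrix $M_n'$ with $c\le M_n'\le C$.

We may assume that the mean spectral measure of $R^\top M_n'R$ converges. Its limit has compact support in $(0,\infty)$. On $\Omega_n$, all but $o(n)$ eigenvalues of this matrix lie in an interval of the form $[t,\kappa t]$. By (∗), the support of the limit lies in such an interval too. Rescaling once more, we obtain
$$\tfrac1n\mathbf E\operatorname{tr}\psi(R^\top M_n'R)\to0,\qquad\psi=\operatorname{dist}(\,\cdot\,,[1,\kappa]).\tag{12}$$

*Step 2: removing the off-diagonal part.* The law of $R$ is invariant under conjugation by a diagonal sign matrix $S$. So the left side of (12) does not change when $M_n'$ is replaced by $SM_n'S$. It is also convex in $M_n'$. Averaging over $S$, we see that (12) holds for $\operatorname{diag}(M_n')$.

Put $\Lambda=\operatorname{diag}(M_n')^{-1}$, with entries $\lambda_j\in[c,C]$. Truncating the singular values of $\Lambda^{-1/2}R$ to $[1,\sqrt\kappa]$ gives a random matrix $\widetilde R$ such that
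$$\Lambda\le\widetilde R\widetilde R^\top\le\kappa\Lambda,\qquad\tfrac1n\mathbf E\|\widetilde R-R^\circ\|_{HS}^2\to0.\tag{13}$$

*Step 3: the resolvent equations.* Fix $t>0$ outside $[1,\kappa]$. Let
$$H=\begin{pmatrix}t\Lambda&-R^\circ\\-R^{\circ\top}&\mathrm{Id}\end{pmatrix},$$
and define $\widetilde H$ likewise from $\widetilde R$. By (13), $\|\widetilde H^{-1}\|\le C$. The upper left block of $\widetilde H^{-1}$ is $(t\Lambda-\widetilde R\widetilde R^\top)^{-1}$. It is at least $c$ if $t>\kappa$, and at most $-c$ if $t<1$.

Let $G=(H-i\eta)^{-1}$, where $\eta\ge n^{-1/10}$ tends to $0$ sufficiently slowly. The resolvent identity and (13) give
$$\tfrac1n\mathbf E\|G-\widetilde H^{-1}\|_{HS}^2\to0.\tag{14}$$
Write $j'=n+j$. For any index $l$, Gaussian integration by parts gives
$$\begin{aligned}\sum_{k>j}\mathbf E\,R_{jk}G_{k'l}&=\frac1n\sum_{k>j}\mathbf E\,(G_{k'k'}G_{jl}+G_{k'j}G_{k'l})\\&=\Big(\frac1n\sum_{k>j}\mathbf EG_{k'k'}\Big)\mathbf EG_{jl}+O(\eta^{-3}n^{-1/2}).\end{aligned}$$
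Here we used the Gaussian Poincaré inequality for the first sum and Cauchy–Schwarz for the second. In the same way,
$$\sum_{k<j}\mathbf E\,R_{kj}G_{kl}=\Big(\frac1n\sum_{k<j}\mathbf EG_{kk}\Big)\mathbf EG_{j'l}+O(\eta^{-3}n^{-1/2}).$$

Let $\mu_j,\nu_j,\zeta_j$ be the entries of $\mathbf E\widetilde H^{-1}$ at $(j,j)$, $(j,j')$ and $(j',j')$. Put
$$a_j=\frac1n\sum_{k>j}\zeta_k,\qquad b_j=1-\frac1n\sum_{k<j}\mu_k.$$
Take expectations in $(H-i\eta)G=\mathrm{Id}$ and use (14). Up to errors tending to $0$ in mean square over $j$,
$$(t\lambda_j-a_j)\mu_j-\delta_j\nu_j=1,\qquad b_j\nu_j=\delta_j\mu_j,\qquad b_j\zeta_j-\delta_j\nu_j=1.\tag{15}$$

*Step 4: passing to the limit.* View these bounded sequences as step functions on $[0,1]$. We may assume that $\lambda_j,\mu_j,\nu_j,\zeta_j$ and $1/\mu_j$ converge weak-∗ to $\lambda,\mu,\nu,\zeta$ and $\chi$. Then $a_j$ and $b_j$ converge uniformly to $a=\int_x^1\zeta$ and $b=1-\int_0^x\mu$.

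The relation $b\nu=\delta\mu$ shows that $|b|\ge c$. Since $b$ is continuous and $b(0)=1$, it is positive. Put $u=1/b$, so that $u'=\mu u^2$. Then $u\in\mathcal C_+$ if $t>\kappa$, and $u\in\mathcal C_-$ if $t<1$.

In (15), substitute $\nu_j=\delta_j\mu_j/b_j$ and divide the first equation by $\mu_j$. In the limit we find $\zeta=u+\delta^2u'$ and
$$t\lambda=a+\delta^2u+\chi=\mathcal Tu+(\chi-1/\mu).$$
The function $y\mapsto1/y$ is convex for $y>0$ and concave for $y<0$. Hence $\chi\ge1/\mu$ if $t>\kappa$, and $\chi\le1/\mu$ if $t<1$.

Carry this out along one subsequence for some $t_+>\kappa$ and some $t_-\in(0,1)$. We obtain $u\in\mathcal C_+$ and $v\in\mathcal C_-$ with
$$\mathcal Tu\le t_+\lambda\le(t_+/t_-)\,\mathcal Tv.$$
Proposition 1(b) gives $t_+/t_-\ge D^2$. Letting $t_+\to\kappa$ and $t_-\to1$, we get $\kappa\ge D^2$, a contradiction. □

## 7. Proof of Proposition 4: from Gaussian to log-concave samples

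We linearize, as in [12], and replace the rows one at a time, as in Lindeberg's method. The estimate is run twice. This bootstrap and the test functions (19) are borrowed from Bai and Silverstein [4].

In this section a *sample* has $N$ independent isotropic log-concave rows, possibly with different laws. We write $Y\prec y$ if, for every $\varepsilon'>0$, $|Y|\le n^{\varepsilon'}y$ w.o.p., uniformly over samples. We use three known facts.

**(F1)** With probability at least $1-Ce^{-c\sqrt n}$ we have $c\le W\le C$, also after the deletion of a row. The upper bound is in [2]. The lower bound then follows from [3, Proposition 2], whose proof uses only independence and a bound on the densities of one-dimensional marginals.

**(F2)** An isotropic log-concave measure on $\mathbf R^d$, $d\ge2$, has Poincaré constant at most $C\log d$ [16]. Hence a $1$-Lipschitz function of $\Gamma$ deviates from its median by more than $t$ with probability at most $Ce^{-ct/\sqrt{\log n}}$. We apply this to functions that are Lipschitz on the event of (F1), after extending them.

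**(F3)** If $X$ is isotropic and log-concave and $M$ is deterministic, then $X^\top MX-\operatorname{tr}M\prec\|M\|_{HS}$. This follows from the Poincaré inequality and the bound $\|f\|_r\le Cr^2\|f\|_2$ for quadratic polynomials [7].

*Step 1: linearization.* Write $h=\sum_{l=0}^Lc_l\mathbf 1_{(x_l,1]}$, with $0=x_0<\dots<x_L<1$ and $c_l\ne0$. Let $F_l=\operatorname{span}\{e_j:j\le x_ln\}$. Since $RF_l=F_l$, the matrix $B=R^\top hR$ satisfies
$$\langle By,y\rangle=\sum_lc_l\min_{w\in F_l}\langle W(y+w),y+w\rangle.$$
So $B$ is a linear combination of Schur complements of $W$. On $\{c\le W\le C\}$ it is a Lipschitz function of $W$ for the operator norm.

From now on we replace $W$ by $W+n^{-1}\mathrm{Id}$. On the event of (F1) this changes $B$ by $O(1/n)$. It also makes the second moments of the resolvents below polynomially bounded, so that estimates with $\prec$ can be integrated.

On $\mathbf R^n\oplus F_1\oplus\dots\oplus F_L$, define $S_l(y,w_1,\dots,w_L)=y+w_l$, with $w_0=0$. For non-real $z$, put
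$$\mathcal G=\Big(\sum_lc_lS_l^\top WS_l-zS_0^\top S_0\Big)^{-1}.$$
Block inversion gives
$$S_0\mathcal GS_0^\top=(B-z)^{-1},\qquad\mathcal G=V(B-z)^{-1}V^\top+V',\tag{16}$$
where $\|V\|$ and $\|V'\|$ are bounded by a polynomial in $\|W\|$ and $\|W^{-1}\|$.

Let $b$ be a deterministic real number with $|b|\le C$ and $\operatorname{dist}(b,I)\ge\varepsilon/2$. We only use the points
$$z_k=b+i\sqrt k\,\eta,\qquad1\le k\le11,\qquad\eta=n^{-1/20}.$$
All estimates will be uniform in $b$.

*Step 2: replacing a row.* Let $\mathcal G_0$ and $B_0$ be obtained by deleting a row $X$. Let $U$ be the matrix with columns $S_l^\top X/\sqrt n$, and let $\mathsf c=\operatorname{diag}(c_l)$. For a deterministic matrix $\Theta$ of bounded norm, put
$$Q=\mathsf c^{-1}+U^\top\mathcal G_0U,\qquad Y=U^\top\mathcal G_0\Theta\mathcal G_0U.$$
These matrices have the fixed size $L+1$. The Woodbury formula gives
$$\operatorname{tr}\Theta\mathcal G=\operatorname{tr}\Theta\mathcal G_0-\operatorname{tr}Q^{-1}Y,\qquad Q^{-1}=\mathsf c-\mathsf c\,U^\top\mathcal GU\mathsf c.\tag{17}$$
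Bars denote expectation in $X$ alone. By isotropy, $\bar Q$ and $\bar Y$ do not depend on the law of $X$. We write $\mathbf E_\gamma$ for expectation in the Gaussian case.

**Lemma.** *Let $1\le\beta\le\eta^{-1}$. Suppose that $\|Q^{-1}\|\prec\beta$ and $\frac1n\operatorname{tr}|\mathcal G_0|^4\prec\beta^4$ for all samples and all deleted rows. Then*
$$\|Q-\bar Q\|\prec\frac\beta{\sqrt n},\qquad\operatorname{tr}\Theta(\mathcal G-\mathcal G_0)\prec\beta^3,\qquad\mathbf E\operatorname{tr}\Theta\mathcal G-\mathbf E_\gamma\operatorname{tr}\Theta\mathcal G\prec\beta^7.$$

*Proof.* Fact (F3) gives the first estimate, and also $\|Y-\bar Y\|\prec\beta^2/\sqrt n$. Since $\|\bar Y\|\prec\beta^2$, the second estimate follows from (17). As $\beta^2/\sqrt n\le n^{-2/5}$, we also have $\|\bar Q^{-1}\|\prec\beta$. Expanding the inverse,
$$Q^{-1}Y=\bar Q^{-1}Y-\bar Q^{-1}(Q-\bar Q)\bar Q^{-1}\bar Y+\mathcal E,\qquad\|\mathcal E\|\prec\beta^7/n.$$
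Restrict to the event $\|\bar Q^{-1}\|\le n$, which holds w.o.p. and does not involve $X$. There the first two terms have conditional mean $\bar Q^{-1}\bar Y$, whatever the law of $X$. Making one row Gaussian thus changes $\mathbf E\operatorname{tr}\Theta\mathcal G$ by $\prec\beta^7/n$. We sum over the $N$ rows. □

*Step 3: the bootstrap.* By (F1), (16) and (17), the Lemma applies with $\beta=\eta^{-1}$. On the event of (F1), $\frac1n\operatorname{tr}\Theta\mathcal G$ is a Lipschitz function of $\Gamma$ with constant $C\eta^{-2}n^{-1/2}=C\eta^8$. Together with (F2), this gives, for all samples,
$$\tfrac1n\operatorname{tr}\Theta\mathcal G_0-\tfrac1n\mathbf E_\gamma\operatorname{tr}\Theta\mathcal G\prec\eta^8.\tag{18}$$
We now check that the Lemma applies with $\beta=1$.

By (18) with $\Theta=S_{l'}^\top S_l$ and the first estimate of the Lemma, $\|Q-Q_*\|\prec\eta^8$ for a deterministic matrix $Q_*$ common to all samples. In the Gaussian case, the hypothesis on $I$ and (16) give $\|\mathcal G\|\le C$ w.o.p., hence $\|Q^{-1}\|\le C$ by (17). Therefore $\|Q_*^{-1}\|\le C$, and $\|Q^{-1}\|\prec1$ for all samples.

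Next, for $m\le11$, partial fractions give
$$f_m(y):=\prod_{k=1}^m\frac{\eta^2}{(y-b)^2+k\eta^2}=\eta\sum_{k=1}^ma_{mk}\operatorname{Im}\frac1{y-z_k},\tag{19}$$
with numerical coefficients $a_{mk}$. The hypothesis on $I$ gives $\mathbf E_\gamma\operatorname{tr}f_m(B)\le Cn\eta^{2m}$. From (18) with $\Theta=S_0^\top S_0$ we deduce
$$\tfrac1n\operatorname{tr}f_2(B_0)\prec\eta^4+\eta^9.$$
Since $|y-z_k|^{-4}\le2\eta^{-4}f_2(y)$, (16) yields $\frac1n\operatorname{tr}|\mathcal G_0|^4\prec1$ at every $z_k$.

*Step 4: conclusion.* The Lemma with $\beta=1$ and (19) give
$$\mathbf E\operatorname{tr}f_{11}(B)\prec n\eta^{22}+\eta\le2\eta.$$
We have $f_{11}\ge1/12!$ on $[b-\eta,b+\eta]$. So the probability that $B$ has an eigenvalue in this interval tends to $0$.

On the event of (F1), the extreme eigenvalues of $B$ are bounded and are $Cn^{-1/2}$-Lipschitz in $\Gamma$. By (F2), each lies w.o.p. within $\eta$ of a deterministic number. By the previous paragraph, for large $n$ this number is within $\varepsilon/2$ of $I$. One more use of (F1) and (F2) places the spectrum in $I+[-\varepsilon,\varepsilon]$ with probability at least $1-C\exp(-c\sqrt{n/\log n})$. This proves the proposition. □

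## References

[1] R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 23:535–561, 2010.

[2] R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math. Acad. Sci. Paris*, 349:195–200, 2011.

[3] G. Aubrun. Sampling convex bodies: a random matrix approach. *Proc. Amer. Math. Soc.*, 135:1293–1303, 2007.

[4] Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*, 26:316–345, 1998.

[5] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large-dimensional sample covariance matrix. *Ann. Probab.*, 21:1275–1294, 1993.

[6] A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234:419–487, 2023.

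[7] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[8] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 170:847–889, 2018.

[9] D. Donoho and B. Ghorbani. Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

[10] K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. *Amer. J. Math.*, 126:121–189, 2004.

[11] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Comm. Probab.*, 5:119–136, 2000.

[12] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 162:711–775, 2005.

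[13] W. James and C. Stein. Estimation with quadratic loss. In *Proc. Fourth Berkeley Sympos. Math. Statist. Probab., Vol. I*, pages 361–379, 1961.

[14] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms*, 11:1–50, 1997.

[15] J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 28:573–601, 1957.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper No. 4, 2023.

[17] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121:453–486, 1999.

[18] R. J. Muirhead. *Aspects of multivariate statistical theory*. Wiley, New York, 1982.

[19] E. Parmaksiz and R. van Handel. Computing extreme singular values of free operators. Preprint, 2025.

[20] A. L. T. Paterson. *Amenability*. Amer. Math. Soc., Providence, 1988.
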